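# Precision and Implementation in the Congestion Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how finely the users of a shared link must compare payoffs if the serial allocation is to be learnable. There are $P\ge2$ users with concave quasi-linear utilities and bounded rates, and total congestion is a smooth, strongly convex function of the load. We measure error over the actions that survive when an action is deleted only if it is overwhelmed by more than $\delta$. Fair queuing has worst-case error of order $\delta^{1/2^P}$, and no mechanism that implements the serial rule exactly does better. Approximate implementation does much better: if the link may add a little delay, the least error of a deterministic mechanism is of order $\delta^{1/(2P)}$. Without added delay we achieve $\delta^{1/(4P)}$. Finally, a mechanism with added delay that is drawn once at random has expected error $O(\delta^{1/3})$ at each fixed profile. Constants depend on $P$ and on the congestion function.

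## 1 Introduction

A router shared by self-interested users defines a game. Each user picks a transmission rate, and the scheduling algorithm divides the resulting congestion. The users know almost nothing about this game, and they adjust their rates by trial and error at very different speeds. Friedman and Shenker (1998) argued that a designer should therefore rely only on the iterated deletion of *overwhelmed* actions, those whose best payoff is below the worst payoff of some other action. Few mechanisms survive this test. Their leading example of one that does is the serial mechanism, the idealized form of fair queuing.

Their learners, however, have finite precision. A reasonable learner is required to notice only payoff advantages of at least some $\delta>0$. In a fixed finite game one can take $\delta$ smaller than every payoff gap. When rates vary continuously one cannot.

This raises two questions. 1) How small must $\delta$ be for fair queuing to deliver approximately the serial allocation? 2) Can another mechanism deliver it to less precise users? The answers have three parts.

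First, in Section 3, we show that fair queuing is extremely fragile. The smallest user can be wrong by $\sqrt\delta$ without noticing. Her error changes the next user's payoff to first order, which hides an error of $\delta^{1/4}$, and so on. The resulting error $\delta^{1/2^P}$ is tight, and it afflicts every mechanism that implements the serial rule exactly. With six users and $\delta=10^{-16}$, the largest rate can be off by ten percent.

Second, in Section 4, we show that this cascade can be broken. We construct an anonymous mechanism in which a user's own error is passed on to others only where her congestion is insensitive to theirs. It runs fair queuing with a small added delay and has error $O(\delta^{1/(2P)})$. Our main result is that this order is optimal among all continuous deterministic mechanisms with compact message spaces. Thus accuracy $\rho$ requires precision of order $\rho^{2^P}$ under fair queuing, and $\rho^{2P}$ under the best design. A variant that adds no delay in total has error $O(\delta^{1/(4P)})$.

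Third, the lower bound concerns the worst profile for a given mechanism. In Section 4.5 we show that one random draw by the designer gives, at each fixed profile, an exponent that does not depend on $P$.

These are results about a solution concept. We prove nothing about the trajectories of particular learning algorithms.

## 2 Elimination with Finite Precision

### 2.1 Model

There are $P\ge2$ users. User $i$ has a rate $r_i\in[0,1]$, a congestion $c_i$, and utility $U_i=v_i(r_i)-c_i$. Her *valuation* $v_i$ is continuous, strictly increasing and concave. The constraint function $f$ is $C^2$ on $[0,P]$, with $f(0)=0$, $f'(0)\ge0$ and $0<\mu\le f''\le L$. An M/M/1 queue with capacity above $P$ is an example. The *sum rule* is $\sum_i c_i=f(\sum_i r_i)$.

Norms are maximum norms. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $P$ and $f$ unless we say otherwise, and $\delta$ is always below a threshold with the same dependence.

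*Fair queuing* lets users choose their rates and assigns the serial congestions
$$C_i(r)=\int_0^{r_i}f'\Big(t+\sum_{j\ne i}\min(r_j,t)\Big)\,dt ,$$
which obey the sum rule. Write $H_i(r)=v_i(r_i)-C_i(r)$.

Call $g$ *$m$-concave* if $g(x)+mx^2/2$ is concave. Its maximizer $x^\circ$ on an interval then satisfies $g(x^\circ)-g(x)\ge m(x-x^\circ)^2/2$. Adding an $\epsilon$-Lipschitz function to $g$ moves the maximizer by $O(\epsilon/m)$. The payoff $H_i$ is $\mu$-concave in $r_i$. Its maximizer $BR_i(r_{-i})$ is nonincreasing and Lipschitz in $r_{-i}$, so a Nash equilibrium $r^*$ exists.

Label the users so that $r_1^*\le\dots\le r_P^*$. For $i\ge k$, let $g_{ik}(x)$ be user $i$'s payoff from rate $x$ when the users $j<k$ play $r_j^*$ and the remaining users play 1. On $[0,r_k^*]$ it agrees with $H_i(\cdot,r^*_{-i})$, so it is increasing there.

**Lemma 1** *If $|r_i-BR_i(r_{-i})|\le\epsilon$ for all $i$, then $\|r-r^*\|=O(\epsilon)$. In particular $r^*$ is unique.*

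Proof: Suppose $|r_j-r_j^*|=O(\epsilon)$ for $j<k$. For $i\ge k$ the maximizer of $g_{ik}$ is at least $r_k^*$, so $r_i\ge r_k^*-O(\epsilon)$. Lowering every $r_j^*$ with $j>k$ to $r_k^*$ does not change user $k$'s marginal congestion at $r_k^*$, and so does not change her best reply. Hence $r_k\le r_k^*+O(\epsilon)$. Induct on $k$. □

The *serial rule* is $F(v)=(r^*,C(r^*))$.

At rates $0<q_1<\dots<q_P<1$, the function $C_k$ is locally $C^2$ and depends only on $r_1,\dots,r_k$. We write
$$p_k=\frac{\partial C_k}{\partial r_k}(q)=f'\Big(\sum_j\min(q_j,q_k)\Big),\qquad E_{kj}=\frac{\partial C_k}{\partial r_j}(q)\ge\mu(q_k-q_j)>0\quad(j<k).$$

### 2.2 The Solution Concept

Consider a game with compact metric action spaces $A_i$ and continuous payoffs $G_i$. All sets $B=\prod_iB_i$ below are nonempty and compact. Let
$$\mathrm{val}_i(B)=\max_{b\in A_i}\min_{y\in B_{-i}}G_i(b,y).$$

**Definition 1** *$B$ $\delta$-supports $a_i\in A_i$ if some $y\in B_{-i}$, called a witness, has $G_i(a_i,y)\ge \mathrm{val}_i(B)-\delta$. $B$ is self-supporting if it $\delta$-supports all of its own actions. Starting from $A$ and repeatedly keeping the supported actions gives a decreasing sequence of sets, whose intersection is $O_\delta^\infty$.*

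An action is unsupported exactly when another overwhelms it by more than $\delta$. Thus $O_0^\infty$ is the serially unoverwhelmed set. We will once use different tolerances for different users. The *join* of product sets is their coordinatewise union.

**Lemma 2** *Enlarging $B$ weakly lowers $\mathrm{val}_i(B)$ and preserves support. The set $O_\delta^\infty$ is the largest self-supporting set, and it contains every action that it supports. In particular it contains the maxmin actions against it, and all best replies to its points.*

Proof: The first claim is immediate. By induction it places every self-supporting set inside every iterate. The iterates are nonempty and compact, so they converge to $O_\delta^\infty$ in the Hausdorff metric. By uniform continuity the limit is a fixed point of the iteration. □

**Definition 2** *A mechanism consists of compact metric spaces $A_i$ and a continuous map $M=(r,c):A\to[0,1]^P\times\mathbb R^P$. Its error at the profile $v$ is*
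$$\mathrm{Err}_\delta(M,v)=\max_{a\in O_\delta^\infty}\|M(a)-F(v)\|,$$
*and $\mathrm{Err}_\delta(M)=\sup_v\mathrm{Err}_\delta(M,v)$. We say $M$ O-implements $F$ if $\mathrm{Err}_0(M)=0$.*

The definition does not impose the sum rule, so our lower bounds hold with or without it.

## 3 Exact Implementation

### 3.1 Fair Queuing

We first show that at most one square root is lost per user.

**Theorem 1** *Fair queuing has $\mathrm{Err}_\delta=O(\delta^{1/2^P})$.*

Proof: Let $B=O_\delta^\infty$ and $w_k=\delta^{1/2^k}$, so that $w_k^2=w_{k-1}$. Assume $B_j$ lies within $O(w_j)$ of $r_j^*$ for $j<k$. We prove the same for $k$.

Let $x$ be the least rate in $\bigcup_{j\ge k}B_j$, say $x\in B_i$ with $i\ge k$. For every $y\in B_{-i}$,
$$H_i(x,y)\le g_{ik}(x)+O(w_{k-1}),\qquad H_i(r_k^*,y)\ge g_{ik}(r_k^*)-O(w_{k-1}).$$
Since $x$ is supported, $g_{ik}(r_k^*)-g_{ik}(x)\le O(w_{k-1})$. As $r_k^*$ maximizes $g_{ik}$ on $[0,r_k^*]$, we get $x\ge r_k^*-O(w_k)$.

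Now let $r_k^*+u\in B_k$, with $u>0$ and witness $y$. Let $p$ be user $k$'s marginal congestion at $r^*$. Beyond $r_k^*$, the slope of $v_k$ is at most $p$, and her marginal congestion at $t$ against $y$ is at least $p+\mu(t-r_k^*)-O(w_k)$. So
$$H_k(r_k^*+u,y)\le H_k(r_k^*,y)+O(w_k)u-\mu u^2/2 .$$

The payoff $H_k(r_k^*,\cdot)$ varies by only $O(w_k^2)$ on $B_{-k}$. Indeed, the users $j<k$ contribute $O(w_{k-1})$, and the users $j>k$ change the integrand by $O(w_k)$ on an interval of length $O(w_k)$. Support therefore gives $\mu u^2/2\le O(w_k)u+O(w_k^2)$, so $u=O(w_k)$. Finally, $C$ is Lipschitz. □

### 3.2 The Cascade

Call $v$ *regular* if, after relabeling, its serial rates satisfy $0<q_1<\dots<q_P<1$ and each $v_k$ is $C^2$ near $q_k$.

**Theorem 2** *If $M$ O-implements $F$ and $v$ is regular, then $\mathrm{Err}_\delta(M,v)=\Omega(\delta^{1/2^P})$, with constants that depend on $v$ but not on $M$.*

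Proof: Let $v^0=v$, and obtain $v^k$ from $v$ by adding $w_kx$ to $v_k(x)$, for a small $w_k>0$. Put $o^k=F(v^k)$. Throughout, $U_j$ denotes the utility under $v$.

Near $q$ the equilibrium conditions are $v_j'(r_j)=f'(\sum_{i<j}r_i+(P-j+1)r_j)$. This system is triangular with nonzero diagonal. By the implicit function theorem, passing from $o^0$ to $o^k$ leaves $r_1,\dots,r_{k-1}$ fixed, raises $r_k$ by $\Theta(w_k)$, and moves the other rates by $O(w_k)$. Each $H_j$ has zero derivative in $r_j$ at $q$, and $E_{k+1,k}>0$. So for some constant $K$,
$$U_k(o^k)\ge U_k(o^0)-Kw_k^2,\qquad U_{k+1}(o^k)\le U_{k+1}(o^0)-w_k/K .$$
Choose $w_1=\sqrt{\delta/K}$ and $w_{k+1}=\sqrt{w_k}/K$. Then $w_P=\Omega(\delta^{1/2^P})$, and
$$U_1(o^1)\ge U_1(o^0)-\delta,\qquad U_k(o^k)\ge U_k(o^{k-1})\quad(k\ge2).\tag{1}$$

Let $B^k$ be the set $O_0^\infty$ of $M$ at $v^k$. Every point of $B^k$ has outcome $o^k$. We claim that the join $B$ of $B^0,\dots,B^P$ is self-supporting at $v$.

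If $j\ne k$, user $j$ has the same utility at $v$ and at $v^k$. So $B$ supports $B_j^k$, and $\mathrm{val}_j(B)\le U_j(o^k)$. In particular $\mathrm{val}_k(B)\le U_k(o^{k-1})$, and by (1) $B$ also supports $B_k^k$. Hence $o^P$ is an outcome of $O_\delta^\infty$. □

### 3.3 Stackelberg Play

One might suspect that the cascade only reflects the weakness of overwhelming. Friedman and Shenker showed that widely separated speeds make learners act out a Stackelberg game, and the cascade already appears there. Call a strategy profile of a sequential game *$\delta$-perfect* if no mover can gain more than $\delta$ at any history.

**Theorem 3** *There is a profile $v$, independent of $\delta$, for which fair queuing played in the order $P,P-1,\dots,1$ has a $\delta$-perfect outcome with $r_P-r_P^*=\Omega(\delta^{1/2^P})$.*

Proof: Let $d=1/(P+1)$, $q_k=kd$, and $v_k(x)=p_kx-K'(q_k-d/4-x)^+$ with $K'$ large. This profile is regular, with serial rates $q$. Let $q_k^+$ be user $k$'s rate in the outcome $o^k$ above.

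Call a history *orderly* if each user $j$ who has moved chose at least $q_j-d/2$. After other histories, make $\delta$-optimal choices by backward induction. At orderly histories, ask user $P$ to play $q_P^+$. Ask user $k<P$ to play $q_k$ if user $k+1$ did as asked, and $q_k^+$ otherwise.

At an orderly history, the earlier moves do not affect user $k$'s payoff at rates near $q_k$. By complying she therefore gets at least $U_k(o^k)$. A deviation below $q_k-d/2$ is worse, since $K'$ is large.

After any other deviation, the later users play their rates in $o^{k-1}$. Against these rates her payoff is concave, and near her own rate in $o^{k-1}$ it agrees with her payoff function at that equilibrium. So she gets at most $U_k(o^{k-1})$, and by (1) she gains at most $\delta$. □

### 3.4 Example

Let $f(x)=x^2/2$, $P=6$, $q_k=k/7$ and $v_k(x)=p_kx$. Raising $r_k$ by $u_k$ costs user $k$ exactly $(7-k)u_k^2/2$. After user $k+1$ reoptimizes, it costs her
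$$\frac{u_k}{7}-\frac{u_k^2}{2}-\frac{u_k^2}{2(6-k)} .$$
With $\delta=10^{-16}$, equality in (1) gives approximately the following.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $u_k$ | $5.8\cdot10^{-9}$ | $1.8\cdot10^{-5}$ | $0.0011$ | $0.010$ | $0.037$ | $0.089$ |

The largest user's serial rate is $0.857$, yet a rate of about $0.946$ survives.

## 4 Approximate Implementation

### 4.1 A Mechanism

A square root is lost when a user's own congestion is uncertain and her rate also affects others. We separate these two events.

Congestions will be computed from *posted* rates, which are staircase approximations of the true rates. Each user's congestion uses one of $P$ staggered roundings of the others' posted rates, selected by her own rate. At least one rounding is always locally constant. Her posted rate is allowed to rise only at rates that select such a rounding.

Let $1/\rho$ be an integer, and let $h=\rho^2/K_0$ for a large integer constant $K_0$. *Cell $n$* is $[n\rho,(n+1)\rho]$, and $\lfloor t\rfloor_\rho$ rounds $t$ down to a multiple of $\rho$. We write $y\wedge t$ for the coordinatewise minimum.

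**Staircases.** Let $\gamma=1/(10P)$ and $t_\ell=(\ell-\frac12)/P$ for $\ell=1,\dots,P$. Let $S_\ell$ be the continuous function that fixes the integers, rises linearly by 1 on each *ramp* $[n+t_\ell-\gamma,\,n+t_\ell+\gamma]$, and is constant between ramps. It equals $n$ within $4\gamma$ of each integer $n$. Define
$$T_\ell(x)=\rho\,S_\ell(x/\rho),\qquad Q_\ell(x)=h\,S_\ell(x/h),$$
with $Q_\ell$ acting on vectors coordinatewise. Both are monotone and $O(1)$-Lipschitz, and both fix the multiples of $\rho$.

**Weights.** For $y\in[0,1]^{P-1}$ let $d_\ell(y)=\min_j\mathrm{dist}(y_j/h,\,t_\ell+\mathbb Z)$. Each coordinate is at distance less than $5\gamma$ from at most one of the $P$ classes $t_\ell+\mathbb Z$. So some $d_\ell(y)$ is at least $5\gamma$.

Let $\alpha_\ell(y)$ be proportional to $(d_\ell(y)-3\gamma)^+$, with $\sum_\ell\alpha_\ell=1$. These weights are $O(1/h)$-Lipschitz, and
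$$\alpha_\ell(y)>0\ \text{ and }\ \|y'-y\|\le2\gamma h\quad\Longrightarrow\quad Q_\ell y'=Q_\ell y.\tag{2}$$

**Posted rates.** Set $\hat r^0=0$. If $r_i<n\rho$, let $\hat r_i^{n+1}=\hat r_i^n$. Otherwise let
$$\hat r_i^{n+1}=\sum_\ell\alpha_\ell(\hat r_{-i}^n)\,T_\ell\big(\min(r_i,(n+1)\rho)\big).\tag{3}$$
The posted rates are $\hat r=\hat r^{1/\rho}$. They are continuous in $r$, and $\|\hat r-r\|\le\rho$. Also $\hat r^n=\hat r\wedge n\rho$, and this vector depends only on $r\wedge n\rho$.

**Congestions.** Fix a smooth 1-periodic partition of unity $\beta_1,\dots,\beta_P$, with $\beta_\ell=1$ within $3\gamma$ of $t_\ell+\mathbb Z$ and $\beta_1=1$ within $\gamma$ of $\mathbb Z$. Define
$$D(x,y)=\int_0^xf'\Big(t+\sum_j\min(y_j,\lfloor t\rfloor_\rho)\Big)dt,\qquad \Phi(x,y)=\sum_\ell\beta_\ell(x/\rho)\,D(x,Q_\ell y)+K_1\rho x .$$
In the mechanism $M_\rho$, user $i$ chooses $r_i\in[0,1]$ and receives $c_i=\Phi(r_i,\hat r_{-i})$. The mechanism is anonymous. Let $G_i$ denote its payoffs.

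**Lemma 3** *For suitable constants $K_0$ and $K_1$, the following hold.*

*i) For $x\le(n+1)\rho$, $\;G_i(x,r_{-i})=v_i(x)-\Phi\big(x,\hat r^n_{-i}(1,r_{-i})\big)$, where $(1,r_{-i})$ is the profile in which user $i$ plays 1.*

*ii) $G_i$ is $(\mu/2)$-concave in $r_i$.*

*iii) As a function of $r_i$, the difference $c_i-C_i(r)$ vanishes at 0 and has slope between 0 and $O(\rho)$.*

Proof: For $x\le(n+1)\rho$ we have $\Phi(x,y)=\Phi(x,y\wedge n\rho)$, because $Q_\ell$ commutes with truncation at $n\rho$. For $x$ in cell $n$, the profiles $(x,r_{-i})$ and $(1,r_{-i})$ have the same $\hat r^n$. Together these facts give $c_i(x,r_{-i})=\Phi(x,y)$ for all $x$, where $y=\hat r_{-i}(1,r_{-i})$. Part (i) follows.

The function $D(x,Q_\ell y)-D(x,y)$ and its $x$-derivative are $O(h)$, and $\sum_\ell\beta_\ell'=\sum_\ell\beta_\ell''=0$. So inside a cell, $\partial_x^2\Phi\ge\mu-O(h/\rho^2)\ge\mu/2$ when $K_0$ is large. Near a cell boundary, $\Phi$ is $D(\cdot,Q_1y)$ plus a linear term, and its slope can only jump upward. This proves (ii).

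The same estimate, together with $\|y-r_{-i}\|\le\rho$, shows that $\partial_x\Phi-K_1\rho-\partial_xC_i=O(\rho)$, with a constant independent of $K_1$. Taking $K_1$ at least this constant proves (iii). □

By (iii), a router can realize $M_\rho$ by running fair queuing and then adding $O(\rho)$ to each user's congestion.

### 4.2 Accuracy

**Theorem 4** *There is a constant $\theta>0$ such that $\mathrm{Err}_\delta(M_\rho)=O(\rho)$ whenever $\delta\le\theta\rho^{2P}$. Hence error $O(\delta^{1/(2P)})$ is attainable with added delay.*

Proof: Let $B=O_\delta^\infty$. Put $\eta_0=0$ and $\eta_k=K_2^k\sqrt\delta/\rho^{k-1}$ for $k\ge1$. We choose $K_2$ large and then $\theta$ small. The implied constants below depend on neither. Note that $\eta_{P-1}\le K_2^{P-1}\sqrt\theta\,\rho^2$.

Call user $j$ *unsettled at $n$* if $\hat r_j^n$ is not constant on $B$. We prove the following by induction on $n$.

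> Every user $j$ who is unsettled at $n$ has $B_j\subseteq[0,n\rho)$. If there are $k$ such users, each $\hat r_j^n$ varies by at most $\eta_k$ on $B$.

This is trivial for $n=0$. Assume it for $n$. Users with $B_j\subseteq[0,n\rho)$ have $\hat r^{n+1}_j=\hat r^n_j$ on $B$, so consider a user $i$ with $\max B_i\ge n\rho$. She is not unsettled, so $k\le P-1$. Write $\eta=\eta_k$. We may assume $\eta\le2\gamma h$.

*Step 1: locating her rate.* Let $Y=\{\hat r_{-i}^n(1,r_{-i}):r_{-i}\in B_{-i}\}$. Replacing 1 by $\max B_i$ does not change these vectors, so $Y$ has diameter at most $\eta$. Fix $y^\circ\in Y$. Let $g=v_i-\Phi(\cdot,y^\circ)$ on $[0,(n+1)\rho]$, with maximizer $x^\circ$.

By Lemma 3(i), $|G_i(\cdot,r_{-i})-g|\le K\eta$ on this interval for all $r_{-i}\in B_{-i}$, where $K$ is a constant. Put $m=g(x^\circ)-K\eta-\delta$. Then $\mathrm{val}_i(B)\ge m+\delta$.

Take $x\in B_i$ with witness $r_{-i}$, and let $x'=\min(x,(n+1)\rho)$. Against this witness, both $x$ and $x^\circ$ yield at least $m$. By concavity,
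$$G_i(x',r_{-i})\ge m.\tag{4}$$
Hence $g(x')\ge g(x^\circ)-O(\eta+\delta)$, and so $|x'-x^\circ|=O(\sqrt{\eta+\delta})\le\gamma\rho$.

Let $X$ be the set of these truncated rates $x'$. It has diameter at most $2\gamma\rho$ and contains a point at least $n\rho$, so $X\subseteq[(n-2\gamma)\rho,(n+1)\rho]$. Therefore, for every $r\in B$,
$$\hat r_i^{n+1}=\sum_\ell\alpha_\ell(y)\,T_\ell(x')\qquad\text{for some }y\in Y,\ x'\in X.$$
For $r_i\ge n\rho$ this is (3), and for $r_i<n\rho$ both sides equal $n\rho$.

If $(n+1)\rho\in X$, then every $T_\ell$ equals $(n+1)\rho$ on $X$. So she can become unsettled only if $B_i\subseteq[0,(n+1)\rho)$.

*Step 2: her posted rate.* Suppose that $\alpha_\ell$ is positive somewhere on $Y$ and that $T_\ell$ is not constant on $X$. Then the interval $I=[x^\circ-\gamma\rho,\,x^\circ+\gamma\rho]$ meets the ramp of $T_\ell$ in cell $n$. So $I$ lies in the interior of the cell, $X=B_i\subseteq I$, and $\beta_\ell(x/\rho)=1$ on $I$.

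By (2), $Q_\ell$ is constant on $Y$. Thus $G_i(\cdot,r_{-i})=g$ on $I$, *exactly*, for all $r_{-i}\in B_{-i}$. Every $x\in B_i$ then has $g(x)\ge g(x^\circ)-\delta$, so $X$ has diameter $O(\sqrt\delta)$.

In all cases, then, each $T_\ell$ that receives positive weight varies by $O(\sqrt\delta)$ on $X$. The weights vary by $O(\eta/h)$ and sum to 1, and $0\le T_\ell-n\rho\le\rho$ on $X$. So $\hat r_i^{n+1}$ varies by at most
$$O(\sqrt\delta+\rho\eta/h)=O(\sqrt\delta+\eta/\rho)\le\eta_{k+1}.$$
If it varies at all, the number of unsettled users rises to at least $k+1$. This completes the induction.

*Step 3: conclusion.* In the last cell that $B_i$ reaches we have $X=B_i$, so $B_i$ has diameter at most $2\gamma\rho$. For $r\in B$, the set $B_i$ contains the best reply to $r_{-i}$ under $G_i$. By Lemma 3(iii), that reply is within $O(\rho)$ of $BR_i(r_{-i})$. Lemma 1 gives $\|r-r^*\|=O(\rho)$, and Lemma 3(iii) gives the same bound for the congestions. □

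### 4.3 Restoring the Sum Rule

The added congestion can be handed back to the largest users. Let $\Pi(r)=\sum_i(c_i-C_i(r))$, which lies between 0 and $O(\rho)$. Let $\tilde M_\rho$ be $M_\rho$ with a refund of $\Pi(r)$, divided in proportion to $(r_i-\max_jr_j+\rho)^+$. This mechanism is continuous and anonymous, and it obeys the sum rule.

**Theorem 5** *If $\delta\le\theta\rho^{2P}$, then $\mathrm{Err}_\delta(\tilde M_\rho)=O(\sqrt\rho)$. Hence error $O(\delta^{1/(4P)})$ is attainable under the sum rule.*

Proof: Let $B=O_\delta^\infty$ for $\tilde M_\rho$, and let $\tau=\max_j\min B_j$. We keep $G_i$ for the payoffs without refunds. Refunds can only raise $\mathrm{val}_i(B)$, and on $B$ no rate $x\le\tau-\rho$ receives one.

We claim that the induction of Theorem 4 remains valid in every cell with $(n+1)\rho\le\tau-\rho-K_3\sqrt\rho$, where $K_3$ is a large constant. Only (4) needs a new argument, and only when $x>\tau-\rho$. The witness then gives $G_i(x,r_{-i})\ge m-O(\rho)$. By Lemma 3(ii),
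$$G_i(x',r_{-i})\ge m+(x'-x^\circ)\Big[\frac\mu4(x-x')-\frac{O(\rho)}{x-x^\circ}\Big]\ge m,$$
because $x-x^\circ\ge x-x'\ge K_3\sqrt\rho$. This proves the claim.

By Step 1 of that proof, each $B_j$ therefore either has diameter $O(\rho)$ or satisfies $\min B_j\ge\tau-O(\sqrt\rho)$. As in Theorem 1, it follows that $H_i(x,\cdot)$ varies by $O(\rho)$ on $B_{-i}$ whenever $x\le\tau+\sqrt\rho$.

Let $\bar g(x)=H_i(x,(\min B_j)_{j\ne i})$. This function is $\mu$-concave, and it is the maximum of $H_i(x,\cdot)$ on $B_{-i}$. Let $\bar x$ maximize it, and put $x_1=\min(\bar x,\tau+\sqrt\rho)$. The payoffs of $\tilde M_\rho$ differ from $H_i$ by $O(\rho)$, so support gives
$$\bar g(x)\ge\bar g(x_1)-O(\rho)\qquad\text{for all }x\in B_i .$$
If $x_1<\bar x$, apply this to $x=\min B_i\le x_1-\sqrt\rho$. It shows that the slope of $\bar g$ at $x_1$ is at most $O(\sqrt\rho)$, and so $\bar g(\bar x)-\bar g(x_1)=O(\rho)$. In either case, $B_i$ lies within $O(\sqrt\rho)$ of $\bar x$.

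Finally, for $r\in B$ the set $B_i$ contains a best reply to $r_{-i}$. This reply is $O(\rho)$-optimal for $H_i$, and hence within $O(\sqrt\rho)$ of $BR_i(r_{-i})$. Apply Lemma 1. □

### 4.4 No Deterministic Mechanism Does Better

In Theorem 4 each user multiplies the uncertainty by $1/\rho$. We now show that this loss is unavoidable, whatever the messages are.

The idea is to let each user's preferred rate oscillate rapidly as a function of her own guaranteed payoff. As user 1's valuation sweeps a short interval once, user 2's rate must then oscillate about $1/\rho$ times, user 3's about $1/\rho^2$ times, and so on. A user 1 of limited precision cannot resolve so many changes.

**Theorem 6** *Every mechanism has $\mathrm{Err}_\delta(M)=\Omega(\delta^{1/(2P)})$, with a constant independent of $M$. This holds even if valuations are restricted to be linear or piecewise linear with one kink.*

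Proof: Let $\delta>0$, and suppose the error on these valuations is at most $\rho$, where $\rho>0$ is below a small constant. We show that $\sqrt\delta=O(\rho^P)$. Put $q_k=k/(P+1)$ and
$$\omega=K\rho,\qquad\kappa=2PL\omega,\qquad\Delta=4\kappa\omega,$$
where $K>2$ is a constant fixed in Step 5. We take $\rho$ small enough that $\omega^2\le\rho$, $\kappa<\min_kp_k$ and $4\omega<1/(P+1)$.

Give user 1 the valuation $\sigma x$, where $\sigma=f'(P(q_1+z_1))$ and $z_1\in[0,\omega]$. The slope $\sigma$ ranges over an interval $J$ of length $O(\omega)$. Give each user $k\ge2$ a valuation
$$v_k^{z_k}(x)=p_kx-\kappa|x-q_k-z_k|,\qquad|z_k|\le2\omega .$$
At the rates $q+z$, user $k$'s marginal congestion is within $\kappa$ of $p_k$. So the serial rates of this profile are $q+z$.

*Step 1: auxiliary utilities.* Let $\psi:\mathbb R\to[-2\omega,2\omega]$ be $1/(2\kappa)$-Lipschitz. Define $u_k^\psi(x,c)$ as the solution $\lambda$ of
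$$\lambda=v_k^{\psi(\lambda)}(x)-c .$$
The right side is $\frac12$-Lipschitz in $\lambda$, so $u_k^\psi$ is well defined and continuous. Any two such utilities differ by at most $\Delta$. Moreover, for every $\lambda$,
$$u_k^\psi(x,c)-\lambda\quad\text{has the sign of}\quad v_k^{\psi(\lambda)}(x)-c-\lambda.\tag{5}$$

For an auxiliary profile $\pi=(\sigma,\psi_2,\dots,\psi_P)$, let $B(\pi)$ be the largest self-supporting set of $M$ under these utilities, with tolerance $\delta$ for user 1 and tolerance 0 for the others. For $k\ge2$ put
$$\lambda_k(\pi)=\mathrm{val}_k(B(\pi)),\qquad z_k(\pi)=\psi_k(\lambda_k(\pi)).$$

By (5), replacing $u_k^{\psi_k}$ with $v_k^{z_k(\pi)}-c$ changes neither $\mathrm{val}_k(B(\pi))$ nor the witnesses. So $B(\pi)$ is self-supporting at a genuine profile, and
$$\text{every outcome of }B(\pi)\text{ is within }\rho\text{ of }(q+z,\,C(q+z)),\ \text{ where }z=z(\pi).\tag{6}$$

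User $k$'s maxmin action lies in $B_k(\pi)$, so $\lambda_k(\pi)$ is her payoff at one of these outcomes. Expanding $C_k$ about $q$, the terms in $z_k$ cancel, and we obtain
$$\lambda_k(\pi)=p_kq_k-C_k(q)-\sum_{j<k}E_{kj}z_j(\pi)+O(\rho).\tag{7}$$
The constant here is independent of $K$.

*Step 2: a comparison.* Let $\pi$ and $\pi'$ differ only in $\psi_k$. Suppose that a product set $X$ satisfies three conditions:

- Under $\pi'$, the set $X$ 0-supports $X_j$ for all $j\ge2$.
- The join of $X$ and $B(\pi)$ $\delta$-supports $X_1$.
- Some outcome of $X$ has $|r_k-q_k-z_k(\pi)|>\rho$.

Then, with the left side computed under $\pi'$,
$$\mathrm{val}_k(X)<\lambda_k(\pi)+\Delta.\tag{8}$$
Otherwise each action in $X_k$ has a witness that pays at least $\lambda_k(\pi)$ under $\pi$. The join is then self-supporting under $\pi$, so $X\subseteq B(\pi)$, contradicting (6).

Let $\zeta$ be the trapezoidal wave of period $12\Delta$ that has plateaus at heights 0 and $\omega$, joined by linear pieces, with all four parts of length $3\Delta$. Its slope is at most $1/(12\kappa)$. Write $\pi(\sigma)=(\sigma,\zeta,\dots,\zeta)$. Obtain $\pi^{k\pm}(\sigma)$ from it by replacing $\psi_k$ with the constant $\pm2\omega$.

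The values of $z_k$ under $\pi(\sigma)$ and $\pi^{k\pm}(\sigma)$ differ by at least $\omega>2\rho$. Applying (8) in both directions with $X=B(\pi')$ gives
$$|\lambda_k(\pi(\sigma))-\lambda_k(\pi^{k\pm}(\sigma))|<\Delta.\tag{9}$$

*Step 3: user 1 as leader.* Fix $k$ and a sign, and suppress them in the notation. For $a_1\in A_1$, let $Y(a_1)$ be the set $O_0^\infty$ of the game among users $2,\dots,P$, with $a_1$ frozen and with their utilities from $\pi^{k\pm}$. Let $R=\{(a_1,y):y\in Y(a_1)\}$, and define
$$W(\sigma)=\sup_{a\in R}\big[\sigma r_1(a)-c_1(a)\big].$$
Call $a\in R$ *$\delta$-optimal at $\sigma$* if it comes within $\delta$ of this supremum.

Write $B=B(\pi^{k\pm}(\sigma))$, and let $b$ be user 1's maxmin action against $B$. The join of $B$ and $\{b\}\times Y(b)$ is self-supporting, so $Y(b)\subseteq B_{-1}$. It follows that
$$W(\sigma)\ge\mathrm{val}_1(B).\tag{10}$$
The same join argument now shows that
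$$a\text{ is }\delta\text{-optimal at }\sigma\quad\Longrightarrow\quad\{a_1\}\times Y(a_1)\subseteq B.\tag{11}$$

The function $W$ is convex. Where its derivative exists, it is the limit of $r_1(a)$ along maximizing sequences. By (11) and (6), this derivative varies by at most $\omega+2\rho$ on $J$.

Now consider the increasing function $\sigma+\sum_{k,\pm}(W^{k\pm})'(\sigma)$, using right derivatives. Cut $J$ wherever it crosses a multiple of $\sqrt\delta$. This gives points $\sigma_0<\dots<\sigma_n$, including the ends of $J$, with
$$n=O(1+\omega/\sqrt\delta).\tag{12}$$

Each piece has length at most $\sqrt\delta$, and in its interior each derivative rises by at most $\sqrt\delta$. So the average of $W$ at the two ends exceeds its midpoint value by at most $\delta/4$. A point of $R$ that is $\delta/4$-optimal at the midpoint therefore has nonnegative losses at the two ends that sum to at most $\delta$. Thus, for each piece and each $(k,\pm)$, *a single point of $R^{k\pm}$ is $\delta$-optimal at both ends.*

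*Step 4: payoffs move in small steps.* Let $\sigma$ and $\sigma'$ be the ends of a piece, in either order, and fix $k\ge2$. Assume $W^{k+}(\sigma')\ge W^{k-}(\sigma')$; the other case is symmetric. Choose $a\in R^{k+}$ that is $\delta$-optimal at both ends, and put $X=\{a_1\}\times Y^{k+}(a_1)$.

By (11), $X\subseteq B(\pi^{k+}(\sigma))$. Hence $\lambda_k(\pi^{k+}(\sigma))\le\mathrm{val}_k(X)$, and on $X$ the rate $r_k$ is within $\rho$ of $q_k+2\omega$.

At $\sigma'$, the point $a$ gives user 1 at least $W^{k-}(\sigma')-\delta$. By (10), this is at least $\mathrm{val}_1(B(\pi^{k-}(\sigma')))-\delta$. So Step 2 applies with $\pi=\pi^{k-}(\sigma')$ and $\pi'=\pi^{k+}(\sigma')$, and it gives
$$\lambda_k(\pi^{k+}(\sigma))\le\mathrm{val}_k(X)<\lambda_k(\pi^{k-}(\sigma'))+\Delta .$$
Combining this with (9), and then exchanging $\sigma$ and $\sigma'$, we get
$$|\lambda_k(\pi(\sigma))-\lambda_k(\pi(\sigma'))|<3\Delta.\tag{13}$$

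*Step 5: counting oscillations.* Follow the vectors $z$ and $\lambda$ along $\pi(\sigma_0),\dots,\pi(\sigma_n)$. Every $z_j$ lies in $[0,\omega]$. Call an interval of indices a *$k$-swing* if, for some $j\le k$, the values of $z_j$ at its two ends differ by $\omega$. The whole range $[0,n]$ is a 1-swing.

Consider a $k$-swing with $k<P$. The matrix $(E_{ij})$, with $2\le i\le k+1$ and $1\le j\le k$, is triangular with positive diagonal. By (7), some $\lambda_i$ with $2\le i\le k+1$ changes across the swing by at least $\Omega(\omega)-O(\rho)$. Fix $K$ so large that this is $\Omega(\omega)$.

Then $\lambda_i$ passes $\Omega(\omega/\Delta)=\Omega(1/\rho)$ plateaus of $\zeta$. By (13) it cannot jump over any of them. Between its first visits to two consecutive plateaus, $z_i=\zeta(\lambda_i)$ changes by $\omega$. So each $k$-swing contains $\Omega(1/\rho)$ nonoverlapping $(k+1)$-swings.

It follows that $n=\Omega(\rho^{-(P-1)})$. Comparing this with (12) gives $\sqrt\delta=O(\rho^P)$ for small $\rho$. □

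Theorems 4, 5 and 6 together give the following.

**Corollary 1** *The infimum of $\mathrm{Err}_\delta(M)$ over all mechanisms is $\Theta(\delta^{1/(2P)})$. Over mechanisms that obey the sum rule, it lies between $\Omega(\delta^{1/(2P)})$ and $O(\delta^{1/(4P)})$.*

### 4.5 Randomized Design

Theorem 2 applies at every regular profile. Theorem 6 only finds some bad profile for each mechanism, and a designer can make such profiles unlikely.

Let $1/\rho$ be an integer with $\rho=\Theta(\delta^{1/3})$, and restrict the rates to multiples of $\rho$. Draw $\xi$ uniformly from $[0,1]$, once and for all. Let $M^\xi$ assign
$$c_i=D(r_i,r_{-i})+(PL+\xi)\rho\,r_i ,$$
which is at least $C_i(r)$.

**Theorem 7** *For every fixed profile $v$, $\;\mathbb E\,\mathrm{Err}_\delta(M^\xi,v)=O(\delta^{1/3})$.*

Proof: User $i$'s gain from raising her rate from $n\rho$ to $(n+1)\rho$ is
$$v_i((n+1)\rho)-v_i(n\rho)-\int_{n\rho}^{(n+1)\rho}f'(t+s)\,dt-(PL+\xi)\rho^2,\qquad s=\sum_{j\ne i}\min(r_j,n\rho).$$
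Successive gains fall by at least $\mu\rho^2>\delta$. Let all users ascend from 0 together, each stopping at her first nonpositive gain or at rate 1. The result $r(\xi)$ is a Nash equilibrium of $M^\xi$. By Lemma 1 it is within $O(\rho)$ of $r^*$, and its congestions are within $O(\rho)$ of $C(r^*)$.

Suppose that no gain met on the way lies in $[-\delta,\delta]$. We show by induction on $n$ that $r\wedge n\rho=r(\xi)\wedge n\rho$ for all $r\in O_\delta^\infty$. Given this for $n$, a user who has reached $n\rho$ has constant payoffs at $n\rho$ and at $(n+1)\rho$ on that set. If her gain exceeds $\delta$, the rate $n\rho$ is unsupported. If it is below $-\delta$, concavity makes all higher rates unsupported. Thus $O_\delta^\infty=\{r(\xi)\}$.

Only a user's last two gains can lie in $[-\delta,\delta]$. For these, $n\rho$ and $s$ are multiples of $\rho$ within $O(\rho)$ of numbers that do not depend on $\xi$. So only $O(1)$ triples $(i,n,s)$ can be responsible, and each is responsible with probability at most $2\delta/\rho^2$. The error is always $O(1)$, so its expectation is $O(\rho+\delta/\rho^2)=O(\delta^{1/3})$. □

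## 5 Related Work

Fair queuing is due to Demers, Keshav and Shenker (1990). Its incentive properties were established by Moulin and Shenker (1992) and Shenker (1995). Friedman and Shenker (1998) proved that it is O-solvable, and Friedman (2002) extended this to fixed-path methods. These are statements about $\delta=0$. Theorem 1 is a quantitative form of their level-by-level elimination. Overwhelming reappears as minimax domination in Halpern and Pass (2013), and it is closely related to the obvious dominance of Li (2017). We know of no earlier bounds on the precision that implementation in this solution concept requires.

A single step of the cascade is the observation of Akerlof and Yellen (1985) that a second-order private loss can have a first-order effect on others. Radner (1980) showed that approximate optimization can greatly enlarge the set of outcomes in multistage games. Recent bounds for approximate equilibria in selfish routing (Cheng and Jiang 2026) concern simultaneous play of a given game, rather than elimination or design. Satterthwaite and Sonnenschein (1981) showed that smooth, nonbossy, strategyproof rules have a locally hierarchical pattern of influence. The mechanism $M_\rho$ can be viewed as cutting the long chains in such a hierarchy.

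Several of our devices are borrowed. The staggered staircases follow the covering idea in the superposition theorems of Kolmogorov (1957) and Ostrand (1965). The utilities $u_k^\psi$ are implicit utilities in the manner of Dekel (1986). Avoiding near-ties by a random shift is standard, and it was used in mechanism design by Goldberg and Hartline (2003).

In experiments with limited information, the serial mechanism outperforms average cost pricing (Chen 2003; Chen, Razzolini and Turocy 2007). Friedman, Shor, Shenker and Sopher (2004) found that its advantage in convergence diminishes as the group grows, and they traced this to cascades of experimentation. Our cascade is a different one, since it needs no large experiments, only small indifferences. We do not claim that it explains their data.

## 6 Open Questions

The most immediate question is the exact exponent under the sum rule, which Corollary 1 determines only to within a factor of two. We also do not know whether the congestions of $\tilde M_\rho$ can always be produced by a physical work-conserving scheduler, which must satisfy further constraints on subsets of users. Nor do we know whether the exponent $1/3$ in Theorem 7 is optimal.

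A second question concerns dynamics. Theorem 3 shows that the cascade under fair queuing survives when $O_\delta^\infty$ is replaced by approximate Stackelberg play. The proof of Theorem 6 uses joins in an essential way, and a designer who knew the order of the users' speeds might be able to beat it.

Finally, we have let $\delta$ tend to zero with $P$ fixed. For a router with thousands of flows, the dependence of the constants on $P$ may matter as much as the exponents.

## References

[1] G. Akerlof and J. Yellen. Can small deviations from rationality make significant differences to economic equilibria? *American Economic Review*, 75:708–720, 1985.

[2] Y. Chen. An experimental study of serial and average cost pricing mechanisms. *Journal of Public Economics*, 87:2305–2335, 2003.

[3] Y. Chen, L. Razzolini, and T. Turocy. Congestion allocation for distributed networks: an experimental study. *Economic Theory*, 33:121–143, 2007.

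[4] Y. Cheng and T. Jiang. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234, 2026.

[5] E. Dekel. An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. *Journal of Economic Theory*, 40:304–318, 1986.

[6] A. Demers, S. Keshav, and S. Shenker. Analysis and simulation of a fair queueing algorithm. *Journal of Internetworking*, 1:3–26, 1990.

[7] E. J. Friedman. Strategic properties of heterogeneous serial cost sharing. *Mathematical Social Sciences*, 44:145–154, 2002.

[8] E. J. Friedman and S. Shenker. Learning and implementation on the Internet. Mimeo, 1998.

[9] E. J. Friedman, M. Shor, S. Shenker, and B. Sopher. An experiment on learning with limited information: nonconvergence, experimentation cascades, and the advantage of being slow. *Games and Economic Behavior*, 47:325–352, 2004.

[10] A. Goldberg and J. Hartline. Competitiveness via consensus. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2003.

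[11] J. Halpern and R. Pass. Game theory with translucent players. arXiv:1308.3778, 2013.

[12] A. N. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114:953–956, 1957.

[13] S. Li. Obviously strategy-proof mechanisms. *American Economic Review*, 107:3257–3287, 2017.

[14] H. Moulin and S. Shenker. Serial cost sharing. *Econometrica*, 60:1009–1037, 1992.

[15] P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society*, 71:619–622, 1965.

[16] R. Radner. Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives. *Journal of Economic Theory*, 22:136–154, 1980.

[17] M. Satterthwaite and H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies*, 48:587–597, 1981.

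[18] S. Shenker. Making greed work in networks: a game-theoretic analysis of switch service disciplines. *IEEE/ACM Transactions on Networking*, 3:819–831, 1995.
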